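\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\QT}{\mathcal{QT}_{\infty}}
\newcommand{\U}{\mathcal U}

\begin{document}
\title{A short convergence proof for two square root algorithms for semi-infinite quasi-Toeplitz $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A=I-A_1$ be a semi-infinite quasi-Toeplitz matrix with $A_1\ge 0$ and $\|A_1\|_\infty<1$, and let $I-B$ be its $M$-matrix square root. Chen, Kim and Meng proved that a fixed-point iteration converges to the correction part of $B$, and that a structure-preserving doubling algorithm does so quadratically if it does not break down. We give a short elementary proof of both results, and of the existence of $B$. It rests on the fact that $B$ and $2I-B$ solve the same quadratic equation, and it needs no matrix pencil, no dual equation and no general theory of doubling. The proof also gives an exact error formula, and it shows that under the above assumptions on $A_1$ the doubling algorithm never breaks down.
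\end{abstract}

\section{Introduction}
Square roots of finite $M$-matrices were studied by Alefeld and Schneider \cite{AS}. Infinite matrices that are Toeplitz up to a decaying correction arise from random walks in the quarter plane \cite{BMM}, and the $M$-matrices among them, together with their square roots, were investigated by Meng \cite{Meng}.

We work in the class $\QT$ of matrices $T(a)+E$ indexed by the positive integers, where $(T(a))_{i,j}=a_{j-i}$ with $\sum_{j\in\mathbb Z}|a_j|<\infty$, and where the row sums $\sum_j|E_{i,j}|$ are finite and tend to zero as $i\to\infty$. The two summands are the Toeplitz part and the correction part. We write $\|X\|=\sup_i\sum_j|X_{i,j}|$ for the infinity norm.

Let $A_1\in\QT$ satisfy $A_1\ge0$ and $\|A_1\|<1$. There is a unique $B=T(b)+E_B\in\QT$ with $B\geq0$, $\|B\|<1$ and $(I-B)^2=I-A_1$ \cite{Meng}. Chen, Kim and Meng \cite{CKM} compute $T(b)$ by interpolation, and then compute $E_B$ by a fixed-point iteration or by a structure-preserving doubling algorithm (SDA). Their main result is the convergence of these two methods:
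\begin{itemize}
\item[(a)] the fixed-point iterates $X_n$ are well defined, satisfy $T(b)+X_n\ge0$ and $\|T(b)+X_n\|<1$, and converge to $E_B$ \cite[Theorems 3.1 and 3.2]{CKM};
\item[(b)] if SDA does not break down, then its iterates $P_k$ converge to $E_B$, and $\|E_B-P_k\|^{1/2^k}$ is asymptotically at most $\rho(B)\rho(Z)$, where $Z$ is similar to $(2I-B)^{-1}$ \cite[Theorem 3.4]{CKM}.
\end{itemize}
Their proof of (a) is direct, but takes the existence of $B$ from \cite{Meng}. For (b), they linearize the equation, reduce the resulting pencil to a standard form, and solve a dual equation. They then invoke the general convergence theorem for SDA \cite[Chapter 5]{BIM}, \cite[Theorem 2]{BM} and its extension to Banach algebras \cite[Section 5.1]{BM}.

We prove (a) and (b) without any of these results. A one-line identity shows that the fixed-point map is a contraction, which gives $B$ and (a) together. The same identity, applied to the second solution $2I-B$, gives the error in closed form. Finally, subtracting the relations satisfied by the two solutions shows that $P_k=X_{2^k}$ and that every matrix inverted by SDA is invertible. This proves (b) and removes its hypothesis on breakdown.

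Several ingredients are known. The norm estimates in Section~\ref{sec:root} and the error recurrence for the solution $B$ are those of \cite{CKM}. Up to a shift, the iteration is the $U$-based iteration, recently analyzed for finite singular $M$-matrices in \cite{BIMM}. Comparing two solutions is the classical idea behind Bernoulli's method \cite{DTW,HK}; for scalars it is the linearization of a M\"obius map by its two fixed points. The relations \eqref{eq:inv} below are standard for the solution $B$ \cite[equation (20)]{BM}. That doubling produces the $2^k$-th term of a basic iteration goes back to Anderson \cite{Anderson}; see the survey \cite{Poloni}. For related finite $M$-matrix equations, breakdown has been excluded under sign conditions; see \cite{Chen}. Our contribution is to apply the same relations to $B$ and to $2I-B$, so that they alone give the rate, the link between the two methods, and the absence of breakdown.

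The rest of this introduction fixes the tools. Section~\ref{sec:root} constructs $B$, and Section~\ref{sec:corr} proves (a) and (b). Section~\ref{sec:ex}, which the proofs do not use, shows that the rate in (b) has to be stated as an upper limit.

\subsection{Preliminary concepts}
Inequalities between matrices are entrywise, and $\rho$ denotes the spectral radius. An $M$-matrix is a matrix $sI-P$ with $P\ge0$ and $s\geq\rho(P)$. Besides the contraction principle, we use two published facts: $(\QT,\|\cdot\|)$ is a Banach algebra \cite[Theorem 2.16]{BMMR}, and $\rho(X)=\lim_n\|X^n\|^{1/n}$ (Gelfand's formula). All matrices below lie in $\QT$. If $\|Y\|<2$, the Neumann series gives
\begin{equation}\label{eq:neumann}
(2I-Y)^{-1}=\sum_{i\ge0}2^{-i-1}Y^i,\qquad \|(2I-Y)^{-1}\|\le\frac1{2-\|Y\|}.
\end{equation}

Throughout, $A_1\ge0$ and $\|A_1\|<1$. A positive scalar factor in front of $I-A_1$, as allowed in \cite{CKM}, only rescales the square root and enters neither algorithm. We call $G$ a \emph{solvent} if $(I-G)^2=I-A_1$, that is, if
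\begin{equation}\label{eq:solvent}
(2I-G)G=A_1.
\end{equation}

\section{The square root and its Toeplitz part}\label{sec:root}
Let $\U=\{Y\in\QT:\|Y\|\le1\}$, and for $Y\in\U$ set
\[
\Phi(Y)=(2I-Y)^{-1}A_1.
\]
Whenever $Y\in\U$ and $(2I-K)L=A_1$, we have
\begin{equation}\label{eq:key}
L-\Phi(Y)=(2I-Y)^{-1}(K-Y)L,
\end{equation}
because $(2I-Y)L-A_1=(K-Y)L$.

\begin{lemma}\label{lem:root}
For $Y\in\U$ we have $\|\Phi(Y)\|\le\|A_1\|$, and $\Phi(Y)\geq0$ if $Y\ge0$. The ball $\U$ contains exactly one solvent $B$. It satisfies $B\ge0$ and $\|B\|\le\|A_1\|<1$, and the iterates of $\Phi$ converge to it from every point of $\U$.
\end{lemma}

\begin{proof}
The first sentence follows from \eqref{eq:neumann}. Taking $K\in\U$ and $L=\Phi(K)$ in \eqref{eq:key} gives $\|\Phi(K)-\Phi(Y)\|\le\|A_1\|\,\|K-Y\|$. So $\Phi$ is a contraction of $\U$, and its fixed points are the solvents in $\U$. The unique fixed point $B$ has norm at most $\|A_1\|$, and it is nonnegative because it is the limit of the iterates of $0$.
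\end{proof}

Thus $I-B$ is an $M$-matrix square root of $I-A_1$, and $B$ is the matrix considered in \cite{CKM}. Its Toeplitz part is an admissible starting point, by the following known observation.

\begin{lemma}\label{lem:toep}
If $B=T(b)+E_B$, then $T(b)\ge0$ and $\|T(b)\|\le\|B\|$.
\end{lemma}

\begin{proof}
The row sums of $|E_B|$ tend to zero, so $b_j=\lim_iB_{i,i+j}\ge0$. Hence $\sum_{|j|\le m}b_j=\lim_i\sum_{|j|\le m}B_{i,i+j}\le\|B\|$ for every $m$.
\end{proof}

\section{Computing the correction part}\label{sec:corr}
Fix any $T\in\U$, and put
\[
D=B-T,\qquad R=A_1-(2I-T)T.
\]
The case of (a) and (b) is $T=T(b)$, where $D=E_B$. The choice $T=T(b)+\tilde E_B$ covers the refinement of an initial approximation $\tilde E_B$, also considered in \cite{CKM}.

Since $I-(2I-B)=-(I-B)$, the matrix
\[
C=2I-B
\]
is a second solvent. By \eqref{eq:neumann}, each of
\[
C,\qquad C-T=2I-(B+T),\qquad C-B=2I-2B
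\]
is invertible. We write $V=C^{-1}$ and note that $\|V\|<1$.

\subsection{Fixed-point iteration}
The iteration of \cite{CKM} is
\begin{equation}\label{eq:fpi}
X_{n+1}=(2I-T-X_n)^{-1}(R+X_nT),\qquad X_0=0.
\end{equation}

\begin{theorem}\label{thm:fpi}
Let $A_1\in\QT$ satisfy $A_1\ge0$ and $\|A_1\|<1$, and let $T\in\U$. Then:
\begin{itemize}
\item[{\rm(i)}] iteration \eqref{eq:fpi} is well defined, $\|T+X_n\|\le\|A_1\|$ for $n\ge1$, and $T+X_n\ge0$ for all $n$ if $T\ge0$;
\item[{\rm(ii)}] $\|D-X_n\|\le\|B\|^n\|D\|$, so that $X_n\to D$;
\item[{\rm(iii)}] $D-X_n=(C-T-X_n)\,V^n(C-T)^{-1}D\,B^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $Y_n=T+X_n$. Since $R+X_nT=A_1-(2I-Y_n)T$, the iteration reads $Y_{n+1}=\Phi(Y_n)$ with $Y_0=T$. So (i) is contained in Lemma~\ref{lem:root}.

Let $G$ be any solvent. Taking $K=L=G$ in \eqref{eq:key} and iterating gives
\begin{equation}\label{eq:orbit}
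G-T-X_n=S_n(G-T)G^n,
\end{equation}
where $S_n=(2I-Y_{n-1})^{-1}\cdots(2I-Y_0)^{-1}$ and $S_0=I$. The matrix $S_n$ is invertible, has norm at most $1$, and does not depend on $G$. For $G=B$ we get $D-X_n=S_nDB^n$, which proves (ii). For $G=C$ we get $S_n=(C-T-X_n)V^n(C-T)^{-1}$, and substituting this proves (iii).
\end{proof}

For $T=T(b)$, parts (i) and (ii) together with Lemma~\ref{lem:toep} give statement (a).

\subsection{Structure-preserving doubling algorithm}
With $S=(2I-T)^{-1}$, SDA starts from\footnote{These are the blocks of the pencil to which SDA is applied in \cite[Section 3.2]{CKM}; compare \cite[equation (17)]{BM}. In the arXiv text of \cite{CKM}, the inverse is missing from the definition of $S$, and the values displayed for $E_0$ and $P_0$ contain the unknown $B$. We treat these as misprints and read the starting values from the pencil.}
\begin{equation}\label{eq:start}
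E_0=SA_1,\qquad P_0=SR=E_0-T,\qquad F_0=Q_0=S,
\end{equation}
and computes
\begin{equation}\label{eq:sda}
\begin{aligned}
E_{k+1}&=E_k(I-Q_kP_k)^{-1}E_k, & P_{k+1}&=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k,\\
F_{k+1}&=F_k(I-P_kQ_k)^{-1}F_k, & Q_{k+1}&=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k.
\end{aligned}
\end{equation}
It breaks down if one of these inverses does not exist.

\begin{theorem}\label{thm:sda}
Let $A_1\in\QT$ satisfy $A_1\ge0$ and $\|A_1\|<1$, and let $T\in\U$. Then the scheme \eqref{eq:start}--\eqref{eq:sda} does not break down, and $P_k=X_{2^k}$ for all $k\geq0$. In particular, $P_k\to D$ and
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\|D-P_k\|^{1/2^k}\le\rho(B)\rho(V)<1.
\end{equation}
\end{theorem}

\begin{proof}
We show by induction that $E_k,F_k,P_k,Q_k$ exist and that, for every solvent $G$,
\begin{equation}\label{eq:inv}
H=P_k+F_kHW,\qquad W=E_k+Q_kHW,
\end{equation}
where $H=G-T$, $W=G^n$ and $n=2^k$. For $k=0$, the second relation holds because $S(A_1+(G-T)G)=S(2I-T)G=G$. Subtracting $T$ from it gives the first.

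Assume \eqref{eq:inv} and drop the index $k$. We have $HW=PW+FHW^2$ and $W=E+QHW$. Substituting each of these into the other gives
\begin{equation}\label{eq:elim}
(I-PQ)HW=PE+FHW^2,\qquad (I-QP)W=E+QFHW^2.
\end{equation}
Now take \eqref{eq:orbit}, the first relation of \eqref{eq:inv} and the first relation of \eqref{eq:elim}, and in each subtract the case $G=B$ from the case $G=C$. With $\Delta_m=(C-T)C^m-(B-T)B^m$, the results are
\[
S_m\Delta_m=C-B\quad(m\geq0),\qquad F\Delta_n=C-B,\qquad (I-PQ)\Delta_n=F\Delta_{2n}.
\]
The first equality shows that every $\Delta_m$ is invertible. The second then gives $F=S_n$, so a comparison of \eqref{eq:inv} with \eqref{eq:orbit} gives $P=X_n$. The third shows that $I-PQ$ is invertible. Hence so is $I-QP$, with inverse $I+Q(I-PQ)^{-1}P$.

The next step of SDA therefore exists. Solving \eqref{eq:elim} for $HW$ and $W$, we obtain
\begin{align*}
H&=P+F(I-PQ)^{-1}(PE+FHW^2)=P_{k+1}+F_{k+1}HW^2,\\
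W^2&=EW+QHW^2\\
&=E(I-QP)^{-1}(E+QFHW^2)+QHW^2=E_{k+1}+Q_{k+1}HW^2.
\end{align*}
This is \eqref{eq:inv} for $k+1$, and the induction is complete.

Finally, $\|C-T-X_n\|\le4$ and $\|(C-T)^{-1}\|\le1/(1-\|B\|)$. So Theorem~\ref{thm:fpi}(iii) gives
\[
\|D-P_k\|\le\frac{4\|D\|}{1-\|B\|}\,\|V^{2^k}\|\,\|B^{2^k}\|,
\]
and \eqref{eq:rate} follows from Gelfand's formula.
\end{proof}

In \cite[Theorem 3.4]{CKM} the rate is written with $Z=(I-TV)V(I-TV)^{-1}$, where $T=T(b)$. The factor $I-TV=(C-T)V$ is invertible, so $\rho(Z)=\rho(V)$. Thus Theorem~\ref{thm:sda} gives statement (b), with no assumption on breakdown.

The solution of the dual equation used in \cite{CKM} is $V(I-TV)^{-1}=(C-T)^{-1}$. It therefore describes the second solvent in inverted coordinates. Keeping both solvents in the same coordinates is what allows one set of relations to serve for both.

\section{An example on the rate}\label{sec:ex}
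The bound \eqref{eq:rate} is printed with $\lim$ in \cite{CKM}, whereas the theorem of \cite{BM} from which it is derived has $\limsup$. The following example shows that the limit need not exist, so the upper limit is the correct reading.

\begin{example}
Let $J=T(z^{-2})$, so that $Je_j=e_{j+2}$ for the coordinate vectors $e_j$. Put $n_i=2^{3^i}$ for $i\ge0$. Let $w$ be the vector with $w_{2n_{i+1}}=2^{-n_i^2}$ and all other entries zero, and set
\[
N=e_1w^{\top},\qquad A_1=\tfrac12J+N,\qquad t_n=\|NJ^n\|=\sum_{j>2n}w_j.
\]
Then $A_1\in\QT$, $A_1\geq0$ and $\|A_1\|=\frac12$. Since $w$ vanishes at odd indices, $NJ^jN=0$ for all $j\ge0$.

Write $1-\sqrt{1-x}=\sum_{m\ge1}c_mx^m$, where $c_m>0$, $c_1=\frac12$ and $\sum_mc_m=1$. The matrix $\sum_mc_mA_1^m$ is a solvent in $\U$, so it equals $B$. Expanding the powers gives
\[
T(b)=\sum_{m\geq1}c_m2^{-m}J^m,\qquad E_B=\sum_{m\geq1}c_m2^{1-m}\sum_{i+j=m-1}J^iNJ^j.
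\]
Here $T(b)=JU$, where $U$ is a power series in $J$ with $\|U\|\le1$. It follows that $NJ^jB^n=NJ^jT(b)^n=NJ^nJ^jU^n$. Since $m2^{1-m}\le1$, we get $\|E_BB^n\|\le t_n$.

Take $T=T(b)$. Then $S_n\ge2^{-n}I$ by \eqref{eq:neumann}, while $E_B\ge\frac12N$ and $B\ge\frac14J$. The identity $E_B-X_n=S_nE_BB^n$ now yields
\[
\tfrac12\,8^{-n}t_n\le\|E_B-X_n\|\le t_n.
\]
For $n=n_i$ we have $t_n\le2^{1-n^2}$, so $t_n^{1/n}\to0$ as $i\to\infty$. For $n=n_{i+1}/2=n_i^3/2$ we have $t_n^{1/n}\ge2^{-2/n_i}\to1$. Both choices of $n$ are powers of $2$, and $P_k=X_{2^k}$. Hence $\|E_B-P_k\|^{1/2^k}$ has lower limit $0$ and upper limit at least $\frac18$.
\end{example}

\section{Conclusions}
For $A_1\in\QT$ with $A_1\ge0$ and $\|A_1\|<1$, the convergence theorems of \cite{CKM} follow from identity \eqref{eq:key} and one induction, applied to the two solvents $B$ and $2I-B$. For every starting matrix in $\QT$ of norm at most one, SDA runs without breakdown and produces the fixed-point iterates of index $2^k$, whose error is given exactly by Theorem~\ref{thm:fpi}(iii). These statements concern exact arithmetic. We have not treated the interpolation of the symbol or the truncation to finite size, for which we refer to \cite{CKM}.

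\end{document}
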